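\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section} \swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\ran}{{\rm ran}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\N}{{\rm N}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bbI}{\mathbf{1}}

\begin{document}

\title{The Hunt--Stein theorem for linear models in Hilbert spaces}
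\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a linear model whose mean ranges over a closed subspace of a separable Hilbert space. We ask when the restriction to translation equivariant rules leaves the minimax risk unchanged for every bounded measurable invariant loss. Let $Q_U$ be the covariance operator of the Gauss--Markov estimator. For Gaussian noise with known variance this Hunt--Stein property holds if and only if $\tr(Q_U^{2/3})<\infty$. If the variance is unknown and the number of residual degrees of freedom is finite and positive, the condition is $\tr(Q_U^{1/2})<\infty$. The latter is a special case of a criterion for an arbitrary estimation error that is independent of a finite dimensional residual with a density: the error must lie almost surely in the range of a Hilbert--Schmidt operator. With known variance and i.i.d.\ non-normal series coefficients the exponent is again $1/2$. We also give exact criteria for the optimality of invariant tests between two Gaussian linear models, for strong inconsistency of the flat prior, and for the recovery of a regression slope from one observation with an unknown intercept.
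\end{abstract}

\keywords{Linear model in a Hilbert space, Hunt--Stein theorem, minimax risk, Hilbert--Schmidt operator, hypothesis testing, linear regression, strong inconsistency}

\maketitle

\section{Introduction}

In this paper we examine how far the optimality of least squares extends to infinite dimensions. Let $H$ be a separable Hilbert space and $U\subset H$ a closed subspace. We observe
\begin{align}\label{model}
Y=\zeta+\sigma(\epsilon+\epsilon'),\qquad (\zeta,\sigma)\in U\times(0,\infty),
\end{align}
where $\epsilon\in U$ and $\epsilon'\in U^\perp$ are independent noise terms. Tappe \cite{Tappe} studies this model for Gaussian noise. He shows that $\Pi_UY$ has the smallest quadratic risk among self-adjoint unbiased linear estimators, and he builds confidence intervals and tests on it.

In finite dimensions there is a much broader reason for basing inference on $\Pi_UY$. By the Hunt--Stein theorem, nothing is lost in the minimax sense by using only rules that commute with translations by $U$, whatever the bounded invariant loss; see \cite{GS,Kiefer} and \cite[Sec.~8.5]{LR}. Likewise, the posterior of the flat prior is free of the strong inconsistencies found by Stone \cite{Stone} for other groups; see \cite{HS}. Both facts are usually explained by amenability \cite{BM}. An infinite dimensional $U$ is still abelian, but it is not locally compact, and the model need not be dominated.

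Only parts of this theory are available in infinite dimensions. For Gaussian noise with known variance, least squares is minimax under lower semicontinuous subconvex losses \cite[Sec.~3.11]{VW}, and improvements under quadratic loss are studied in \cite{BW,Mandelbaum}. Le Cam's form of the Hunt--Stein theorem \cite[Ch.~8]{LeCam} covers abelian groups, but it produces generalized procedures, which need not be measurable rules. P\"otzelberger, Schachermayer and Strasser \cite{PSS} show by examples that the related convolution theorem can fail for infinite dimensional shift experiments. We are not aware of an earlier necessary and sufficient condition.

Our goal is to provide such conditions. Let $\mu$ be the law of $\epsilon$, let $Q_U$ be its covariance operator if there is one, and let $h(\mu)$ be the largest mass that $\mu$ gives to the range of a Hilbert--Schmidt operator. The Hunt--Stein theorem holds for all bounded measurable invariant losses exactly under the following conditions.
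\begin{enumerate}
\item If $\sigma$ is unknown, $\mu$ is arbitrary, and $\epsilon'$ has a density on a nonzero finite dimensional subspace, the condition is $h(\mu)=1$. For Gaussian $\mu$ this means $\tr(Q_U^{1/2})<\infty$.
\item If the noise is Gaussian, and $\sigma$ is known or $\epsilon'$ has infinite rank, the condition is $\tr(Q_U^{2/3})<\infty$.
\item If $\sigma$ is known and $\epsilon$ is an orthogonal series with i.i.d.\ non-normal coefficients of finite variance, the condition is $\tr(Q_U^{1/2})<\infty$.
\end{enumerate}
The first two statements settle the question for the model of \cite{Tappe} whenever the residual does not vanish. The last two show that, among such series with the covariance of the Wiener process, the Hunt--Stein theorem characterizes the normal law.

The losses that witness failure are constructed for that purpose. The same obstruction, however, governs ordinary error probabilities. We prove a dichotomy for tests between two Gaussian linear models: either invariant tests are maximin, or there is a test that never errs. We also show that the largest strong inconsistency of the flat prior equals $1-h(\mu)$.

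The main difficulty with an arbitrary $\mu$ is that it has neither moments nor distinguished coordinates. We replace them by weighted inner products that solve a penalized version of the equation for $M$-estimators of scatter \cite{Maronna,OT}. Several other ingredients are known. The sufficiency proofs use the classical device of diffuse priors \cite{GS}. Hilbert--Schmidt ranges are familiar from the theory of admissible shifts \cite{Skorohod}. Hiding a vector in Gaussian noise adapted to an ellipsoid, and exposing it by a correlation statistic, are both standard in differential privacy \cite{NT,DSSUV}.

Section \ref{sec-model} fixes the model and the terminology. Section \ref{sec-weights} constructs the weights, and Section \ref{sec-regression} applies them to a regression problem. Sections \ref{sec-unknown} and \ref{sec-known} treat unknown and known variance. Section \ref{sec-test} is devoted to tests and Section \ref{sec-flat} to the flat prior. Appendix \ref{app} collects the facts on Gaussian measures that we use.

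\section{The statistical model}\label{sec-model}

In this section we define the Hunt--Stein property. We write $\calm$ for the model (\ref{model}) and $\calm_0$ for its submodel with $\sigma=1$. The laws of $\epsilon$ and $\epsilon'$ are known, and no moments are assumed unless stated. We set
\begin{align*}
V:=\Pi_UY=\zeta+\sigma\epsilon,\qquad W:=\Pi_{U^\perp}Y=\sigma\epsilon'.
\end{align*}
We call $\epsilon$ a \emph{series with i.i.d.\ coefficients} if
\begin{align}\label{series}
\epsilon=\sum_k\sqrt{\lambda_k}\,\xi_ke_k,
\end{align}
where $(e_k)$ is an orthonormal system in $U$, the $\lambda_k>0$ are summable, and the $\xi_k$ are i.i.d.\ with mean $0$ and variance $1$. Then $\tr(Q_U^p)=\sum_k\lambda_k^p$, and we write $x_k:=\la x,e_k\ra$ for $x\in U$.

In the \emph{Gaussian case} both $\epsilon$ and $\epsilon'$ are centered Gaussian. Then (\ref{series}) holds with normal $\xi_k$. The rank $r$ of the covariance operator of $\epsilon'$ is the number of residual degrees of freedom.

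An \emph{invariant problem} consists of a measurable space $D$ of decisions, a jointly measurable action $(u,d)\mapsto u+d$ of $U$ on $D$, and a bounded measurable loss $\ell$ such that
\begin{align*}
\ell(\zeta+u,\sigma,u+d)=\ell(\zeta,\sigma,d).
\end{align*}
A \emph{rule} is a measurable $D$-valued function $\delta(Y,\omega)$, where $\omega$ is an independent randomization, usually omitted from the notation. Its risk is $\bbe_{\zeta,\sigma}[\ell(\zeta,\sigma,\delta(Y))]$. The rule is \emph{equivariant} if $\delta(y+u)=u+\delta(y)$ for all $y\in H$ and $u\in U$, that is, if $\delta(Y)=V+\delta(W)$.

\begin{definition}
A model has the \emph{Hunt--Stein property} if, in every invariant problem, the infimum of the maximal risk over equivariant rules equals the infimum over all rules. The property \emph{fails completely} if there is an invariant problem with a $\{0,1\}$-valued loss in which some rule has risk identically $0$, while every equivariant rule has maximal risk $1$.
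\end{definition}

In our counterexamples $D=U\times D'$, and $U$ acts on the first factor only. An equivariant rule then has the form $(V+c,d')$, where $(c,d')$ is a function of $(W,\omega)$. In particular, $(c,d')$ is independent of $\epsilon$.

\begin{remark}\label{rem-general}
The model of \cite{Tappe} is $Y\sim\N(\zeta,\sigma^2Q)$ with $U$ and $U^\perp$ invariant under $Q$. This is the Gaussian case with $Q_U=Q|_U$. The invariance assumption can be dropped. With $g$ from Lemma \ref{lemma-cond}, the bijection $v+w\mapsto v-g(w)+w$ commutes with translations by $U$ and brings the model into the form (\ref{model}). The role of $V$ is then played by the Gauss--Markov estimator $V-g(W)$, and $\sigma^2Q_U$ is its covariance operator.
\end{remark}

\section{Weights for an arbitrary distribution}\label{sec-weights}

In this section we construct our main tool. Let $\mu$ be any Borel probability measure on $U$, let $B$ be the closed unit ball of $U$, and let $L_2(U)$ be the space of Hilbert--Schmidt operators. For $\rho>0$ we define
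\begin{align*}
h_\rho(\mu):=\sup_{\|T\|_{L_2}\le\rho}\mu(T(B)),\qquad h(\mu):=\sup_{\rho>0}h_\rho(\mu)=\sup_{T\in L_2(U)}\mu(\ran(T)).
\end{align*}

\begin{proposition}\label{prop-weights}
There are $T_\mu\in L_2(U)$ with $\|T_\mu\|_{L_2}\le1$ and nonnegative self-adjoint operators $M_n$ of finite rank such that, with $q_n(x):=\la M_nx,x\ra$, the following statements hold.
\begin{enumerate}
\item[(a)] For all $n\in\bbn$ and $u\in U$ we have
\begin{align}\label{bessel}
\int\frac{\la M_nx,u\ra^2}{1+q_n(x)}\,\mu(dx)\le\|u\|^2.
\end{align}
\item[(b)] If $\liminf_nq_n(x)\le\rho^2$, then $x\in\rho\,T_\mu(B)$.
\item[(c)] For all $n\in\bbn$ we have $\mu\{x\notin\ran(T_\mu):q_n(x)\le4^n\}\le2^{-n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose increasing subspaces $E_n\subset U$ with dense union and $\dim E_n\le n$, and let $\mu_n$ be the image of $\mu$ under $\Pi_{E_n}$. For positive definite $M$ on $E_n$ put
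\begin{align*}
J(M):=\tr(M^{-1})+n^{-4}\tr(M)+\int\log\frac{1+\la Mx,x\ra}{1+\|x\|^2}\,\mu_n(dx).
\end{align*}
If $m_-$ and $m_+$ are the extreme eigenvalues of $M$, the integrand lies between $\log(1\wedge m_-)$ and $\log(1\vee m_+)$. Hence $J$ is finite and continuous, and it tends to infinity as $m_-\to0$ or $m_+\to\infty$. Let $M_n$ be a minimizer. The derivative of the integrand is bounded in $x$, locally uniformly in $M$, so
\begin{align}\label{first-order}
M_n^{-2}=n^{-4}\,\Id+\int\frac{x\otimes x}{1+\la M_nx,x\ra}\,\mu_n(dx).
\end{align}
We extend $M_n$ and $\Gamma_n:=M_n^{-1}$ by zero on $E_n^\perp$. Multiplying (\ref{first-order}) by $M_n$ on both sides gives (a).

Equation (\ref{first-order}) also shows that $\|M_n\|\le n^2$. Multiplying it by $M_n$ once and taking traces, we obtain $\tr(\Gamma_n)\le n^{-1}+1$. Along a subsequence, $\Gamma_n$ therefore converges in the weak operator topology to some $\Gamma\ge0$, and $\tr(\Gamma)\le1$ by Fatou's lemma. We pass to this subsequence and set $T_\mu:=\Gamma^{1/2}$.

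For $u\in\bigcup_mE_m$ and large $n$ the Cauchy--Schwarz inequality gives $\la x,u\ra^2\le q_n(x)\la\Gamma_nu,u\ra$. If $\liminf_nq_n(x)\le\rho^2$, it follows that $|\la x,u\ra|\le\rho\|T_\mu u\|$ for all $u\in U$. By the Riesz representation theorem, $x=T_\mu v$ with $\|v\|\le\rho$. This proves (b). In particular $q_n\to\infty$ pointwise outside $\ran(T_\mu)$, and a further subsequence satisfies (c).
\end{proof}

\begin{corollary}\label{cor-b}
There is a Borel function $b:U\times U\to\bbr$ such that for every $u\in U$ and $\mu$-almost every $x\notin\ran(T_\mu)$ we have
\begin{align*}
b(x,u+\beta x)=\beta\quad\text{for all $\beta\in\bbr$.}
\end{align*}
\end{corollary}

\begin{proof}
Let $b(x,y):=\lim_n\la M_nx,y\ra/q_n(x)$ if this limit exists in $\bbr$, and $b(x,y):=0$ otherwise. By (\ref{bessel}), part (c) and the Borel--Cantelli lemma, almost every $x\notin\ran(T_\mu)$ satisfies $\la M_nx,u\ra^2\le2^n(1+q_n(x))$ and $q_n(x)>4^n$ for all large $n$. Hence $\la M_nx,u\ra/q_n(x)\to0$.
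\end{proof}

\section{Linear regression with an unknown intercept}\label{sec-regression}

In this section we give $h(\mu)$ a direct statistical meaning. We observe one pair $(X,Y)$ with
\begin{align}\label{regression}
Y=\zeta+\beta X+\eta,\qquad(\zeta,\beta)\in U\times\bbr.
\end{align}
Here $X\sim\mu$, and the $U$-valued noise $\eta$ has an arbitrary fixed law and is independent of $X$. An estimator that is unaffected by changes of the intercept $\zeta$ cannot use $Y$ at all.

\begin{theorem}\label{thm-regression}
For every $\mu$ the following statements hold.
\begin{enumerate}
\item[(a)] We have $\mu(\ran(T_\mu))=h(\mu)$, and $\bbp_{\zeta,\beta}(b(X,Y)=\beta)\ge1-h(\mu)$ for all $(\zeta,\beta)$. Conversely, every estimator $\widehat\beta$ satisfies
\begin{align*}
\inf_{\zeta,\beta}\bbp_{\zeta,\beta}(|\widehat\beta-\beta|\le\Delta)\le1-h(\mu)\quad\text{for all $\Delta>0$.}
\end{align*}
\item[(b)] Let $\eta=0$. For each $\alpha>0$ there are $c,C>0$, depending only on $\alpha$, such that for all $R,\Delta>0$
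\begin{align*}
h_{cR/\Delta}(\mu)-\alpha\le\inf_{\widehat\beta}\sup_{\|\zeta\|\le R,\,\beta\in\bbr}\bbp_{\zeta,\beta}(|\widehat\beta-\beta|>\Delta)\le h_{CR/\Delta}(\mu)+\alpha.
\end{align*}
The upper bound is achieved by a weighted least squares estimator $\la MX,Y\ra/\la MX,X\ra$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T\in L_2(U)$, $G\sim\N(0,TT^*)$ and $m\in\bbn$, and set $a:=3m^2\Delta/2$. We draw $\zeta=aG$ and, independently, $\beta$ uniformly from $\beta_j:=3j\Delta$, $j=1,\ldots,m$. Given $X\in T(B)$ and $\beta=\beta_j$, Lemma \ref{lemma-tv}(a) shows that the law of $Y$ is within total variation distance $1/m$ of the law of $aG+\eta$. Since the events $\{|\widehat\beta-\beta_j|\le\Delta\}$ are disjoint, under this prior we have
\begin{align}\label{lower}
\bbp(|\widehat\beta-\beta|\le\Delta)\le1-\mu(T(B))+2/m.
\end{align}
This proves the converse in (a). By Corollary \ref{cor-b} and Fubini's theorem, $b(X,Y)=\beta$ almost surely on $\{X\notin\ran(T_\mu)\}$. The converse thus yields $\mu(\ran(T_\mu))\ge h(\mu)$. The opposite inequality holds by definition, and (a) follows.

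If $\|T\|_{L_2}\le R/(a\sqrt m)$, then $\bbp(\|aG\|>R)\le1/m$. Hence (\ref{lower}) gives the lower bound in (b), with $m\ge3/\alpha$ and $c=\frac23m^{-5/2}$.

For the upper bound we rescale $X$, $Y$, $\zeta$ and $R$ so that $CR/\Delta=1$. The estimator with weight $M_n$ has error $\la M_nX,\zeta\ra/q_n(X)$, and $q_n^2\ge(1+q_n)/2$ on $\{q_n>1\}$. By (\ref{bessel}), its error exceeds $\Delta$ in modulus with probability at most $\mu(q_n\le1)+2/C^2$. Proposition \ref{prop-weights}(b) gives $\limsup_n\mu(q_n\le1)\le h_1(\mu)$, so $C=2/\sqrt\alpha$ suffices.
\end{proof}

\begin{corollary}\label{cor-series}
Let $\mu$ be the law of $m+\epsilon$, where $m\in U$ and $\epsilon$ is given by (\ref{series}). Then $h(\mu)=1$ if $\tr(Q_U^{1/2})<\infty$, and $h(\mu)=0$ otherwise.
\end{corollary}

\begin{proof}
In the first case $\epsilon=Q_U^{1/4}\sum_k\lambda_k^{1/4}\xi_ke_k$, so $m+\epsilon$ lies almost surely in the range of the Hilbert--Schmidt operator $(Q_U^{1/2}+m\otimes m)^{1/2}$.

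In the second case take $X=m+\epsilon$ and $\eta=0$ in (\ref{regression}). The $\xi_k$ are functions of $X$, and
\begin{align*}
\sum_{k\le n}\xi_kY_k=\beta\sum_{k\le n}\sqrt{\lambda_k}\,\xi_k^2+\sum_{k\le n}\xi_k(\zeta_k+\beta m_k).
\end{align*}
The last series converges almost surely. The series $\sum_k\sqrt{\lambda_k}\,\xi_k^2$ diverges almost surely, because the partial sums of $\sum_k\sqrt{\lambda_k}(\xi_k^2\wedge1)$ have unbounded means and bounded variances. Thus $\beta$ can be recovered exactly, and $h(\mu)=0$ by Theorem \ref{thm-regression}(a).
\end{proof}

\section{The Hunt--Stein property with unknown variance}\label{sec-unknown}

In this section we prove the criterion for an arbitrary law $\mu$ of $\epsilon$. We begin with sufficiency.

\begin{proposition}\label{prop-suff}
Suppose that $h(\mu)=1$. Then $\calm_0$ has the Hunt--Stein property. If $\epsilon'\ne0$ almost surely, then so does $\calm$.
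\end{proposition}

\begin{proof}
We may assume $0\le\ell\le1$. Let $\delta$ be a rule in $\calm$. Take independent $G\sim\N(0,T_\mu T_\mu^*)$ and $\Lambda$ uniform on $[a,2a]$, and put $Z:=e^\Lambda\|W\|G$. The rule
\begin{align*}
\delta'(Y):=(V-Z)+\delta(Z+W)
\end{align*}
is equivariant. With $\zeta':=Z-\sigma\epsilon$, its loss equals
\begin{align*}
\ell\big(\zeta',\sigma,\delta(\zeta'+\sigma(\epsilon+\epsilon'))\big).
\end{align*}
If we replace $\zeta'$ by $\sigma e^\Lambda G$, which is independent of the noise, the expected loss is at most the maximal risk of $\delta$.

By Theorem \ref{thm-regression}(a), almost surely $\epsilon=T_\mu u$ for some $u\in U$. Given $(\epsilon,\epsilon')$, Lemma \ref{lemma-tv}(a) bounds the total variation distance between the laws of $\zeta'$ and $\sigma e^\Lambda G$ by
\begin{align*}
\frac{e^{-a}\|u\|}{2\|\epsilon'\|}+\frac{\big|\log\|\epsilon'\|\big|}{a}.
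\end{align*}
This does not depend on $\sigma$ and tends to zero as $a\to\infty$. The assertion follows by dominated convergence. For $\calm_0$ we take $Z:=aG$ instead.
\end{proof}

\begin{theorem}\label{thm-unknown}
Suppose that $\epsilon'$ has a Lebesgue density on a nonzero finite dimensional subspace, and let $\mu$ be arbitrary. Then $\calm$ has the Hunt--Stein property if and only if $h(\mu)=1$.
\end{theorem}

The idea of the proof is to ask for an estimate $d$ together with a vector $s$ such that the error $x=d-\zeta$ is almost orthogonal to $s-x$ in the weight $M_n$. The choice $d=s=V$ achieves this. An equivariant rule can do so only by guessing $\sigma$ or by enlarging its error, and the loss penalizes the latter.

\begin{proof}
By Proposition \ref{prop-suff}, it remains to treat the case $p:=1-h(\mu)>0$. Let $a$ be a large integer. All terms $o(1)$ below refer to $a\to\infty$, uniformly in the parameters and rules. We take $M_n$ and $q_n$ from Proposition \ref{prop-weights} and set
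\begin{align*}
F_n(t):=\bbp(4^n<q_n(\epsilon)<t).
\end{align*}
For large $a$ and $n\ge a$ we have $F_n(\infty)\ge p-2^{-n}\ge p/2$.

\emph{Step 1: The problem.} A decision is a triple $(d,s,n)$ with $d,s\in U$ and an integer $n\ge a$. Translations act on $d$ only. Write $x:=d-\zeta$. We call the decision \emph{accepted} if
\begin{align}\label{accept}
\|x\|\le n,\qquad\|s\|\le n,\qquad|\la M_nx,s-x\ra|\le n^2\sqrt{1+q_n(x)},
\end{align}
and \emph{rejected} otherwise. The loss is zero for $\sigma\notin[1,2]$. For $\sigma\in[1,2]$ it is
\begin{align*}
\ell:=2\cdot\bbI\{\text{rejected}\}+F_n\big(q_n(x)/\sigma^2\big)-\int F_n(q_n)\,d\mu.
\end{align*}
This loss is bounded and invariant.

\emph{Step 2: A rule with maximal risk $o(1)$.} Take $d=s=V$ and $n=\lceil\|V\|\rceil+J$, where $J$ is uniform on $\{a,\ldots,2a-1\}$. Fix $\zeta$ and $\sigma\in[1,2]$. Then $x=\sigma\epsilon$ and $s-x=\zeta$, so the loss is a function of $(\epsilon,n)$. Replacing $n$ by $\lceil\|\zeta\|\rceil+J$ changes the law of this pair by at most
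\begin{align*}
\bbe\big[1\wedge((2\|\epsilon\|+1)/a)\big]=o(1)
\end{align*}
in total variation. After this replacement $n$ is independent of $\epsilon$, and the last two terms of the loss cancel in expectation. Moreover $n\ge\|\zeta\|+a$. By (\ref{bessel}), the probability of rejection is at most $\bbp(2\|\epsilon\|>a)+4/a^2=o(1)$.

\emph{Step 3: Exceptional events for an equivariant rule.} Consider an equivariant rule $(V+c,s,n)$, and let $\sigma$ be uniform on $[1,2]$. Then $x=\sigma\epsilon+c$, and $\epsilon$ is independent of $(\sigma,c,s,n)$. Put
\begin{align*}
q:=q_n(\epsilon),\qquad t:=q_n(c)/4.
\end{align*}
Let $\mathcal B$ be the union of the following three events:
\begin{itemize}
\item $2\|\epsilon\|>a$;
\item $\|c\|\le2n$, $\|s\|\le n$, and $|\la M_n\epsilon,c\ra|\vee|\la M_n\epsilon,s\ra|>n^2\sqrt{1+q}$;
\item $q>0$ and $|\sigma^2-\la M_nc,s-c\ra/q|\le10/a$.
\end{itemize}
The first has probability $o(1)$. By (\ref{bessel}), the second has probability at most $5/a^2$. The conditional law of $\sigma$ given $(W,\omega,\epsilon)$ is its conditional law given $W$. Hence the third event has probability at most
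\begin{align*}
\bbe\Big[\sup_{z\in\bbr}\bbp\big(|\sigma^2-z|\le10/a\,\big|\,W\big)\Big].
\end{align*}
Since $(\sigma,W)$ has a joint density, the conditional law has no atoms, and this expectation is $o(1)$. Thus $\bbp(\mathcal B)=o(1)$.

We claim that, for large $a$ and outside $\mathcal B$,
\begin{align}\label{claim}
\text{acceptance and $q>4^n$ imply}\quad q<t\le q_n(x)/\sigma^2.
\end{align}
Indeed, acceptance gives $\|s\|\le n$ and $\|c\|\le2n$, while $q>4^n$ gives $n^2\sqrt{1+q}\le q/a$. So $|\la M_n\epsilon,c\ra|$ and $|\la M_n\epsilon,s\ra|$ are at most $q/a$. In the identity
\begin{align*}
\la M_nx,s-x\ra=\la M_nc,s-c\ra-\sigma^2q+\sigma\la M_n\epsilon,s-2c\ra
\end{align*}
the last term is therefore at most $6q/a$ in modulus. If $t\le q$, then $q_n(x)\le16q$, and by (\ref{accept}) the left-hand side is at most $4q/a$ in modulus. This would put us in the third event. Hence $q<t$. Furthermore,
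\begin{align*}
q_n(x)=\sigma^2q+2\sigma\la M_n\epsilon,c\ra+4t\ge q-4q/a+4t\ge\sigma^2t,
\end{align*}
which proves (\ref{claim}).

\emph{Step 4: The risk of an equivariant rule.} As $n$ is independent of $\epsilon$, the risk averaged over $\sigma$ equals $\bbe[I]$, where
\begin{align*}
I:=2\cdot\bbI\{\text{rejected}\}+F_n\big(q_n(x)/\sigma^2\big)-F_n(q).
\end{align*}
We always have $I\ge-1$. Moreover, $I\ge1$ upon rejection, and $I\ge0$ if $q\le4^n$. By (\ref{claim}), outside $\mathcal B$ we get
\begin{align*}
I\ge I_0:=\bbI\{q>4^n,\ q\ge t\}+\bbI\{4^n<q<t\}\big(F_n(t)-F_n(q)\big).
\end{align*}
Condition on $(c,s,n)$, and let $p_1$ and $p_2$ be the probabilities of the two events in $I_0$. If $q'$ is an independent copy of $q$, the second summand has expectation $\bbp(4^n<q\le q'<t)\ge p_2^2/2$. The conditional expectation of $I_0$ is thus at least
\begin{align*}
p_1+p_2^2/2\ge(p_1+p_2)^2/2\ge p^2/8.
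\end{align*}
Every equivariant rule therefore has maximal risk at least $p^2/8-2\bbp(\mathcal B)$. Together with Step 2, this disproves the Hunt--Stein property when $a$ is large.
\end{proof}

\begin{corollary}\label{cor-gauss}
In the Gaussian case with $1\le r<\infty$, the model $\calm$ has the Hunt--Stein property if $\tr(Q_U^{1/2})<\infty$. Otherwise the property fails completely.
\end{corollary}

\begin{proof}
In view of Corollary \ref{cor-series}, only complete failure needs proof. Suppose that $S_n:=\sum_{k\le n}\sqrt{\lambda_k}\to\infty$. Give the decision $(d,s)\in U\times U$ loss $0$ if
\begin{align*}
\frac1{S_n}\sum_{k\le n}\frac{(d_k-\zeta_k)s_k}{\sqrt{\lambda_k}}\to\sigma^2,
\end{align*}
and loss $1$ otherwise. The rule $d=s=V$ has risk $0$, since $\sum_k\xi_k\zeta_k$ and $\sum_k\sqrt{\lambda_k}(\xi_k^2-1)$ converge almost surely.

For an equivariant rule $(V+c,s)$ the series $\sum_k\xi_ks_k$ converges almost surely. So the limit, if it exists, is a function of $(W,\omega)$. If $\sigma$ is uniform on $[1,2]$, such a function equals $\sigma^2$ with probability zero.
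\end{proof}

\section{The Hunt--Stein property with known variance}\label{sec-known}

In this section we show that knowledge of the variance changes the exponent for normal coefficients, and for no other i.i.d.\ coefficients.

\begin{theorem}\label{thm-known}
In the Gaussian case consider either $\calm_0$, or $\calm$ with $r=\infty$.
\begin{enumerate}
\item[(a)] If $\tr(Q_U^{2/3})<\infty$, the model has the Hunt--Stein property.
\item[(b)] Otherwise there is a convex symmetric Borel set $A\subset U$ such that the linear estimator $\widetilde\zeta:=V-Q_U^{1/3}V$ and every equivariant estimator $\delta$ satisfy
\begin{align*}
\bbp_{\zeta,\sigma}(\widetilde\zeta-\zeta\in\sigma A)=1,\qquad\bbp_{\zeta,\sigma}(\delta(Y)-\zeta\in\sigma A)=0
\end{align*}
for all parameters. In particular, the property fails completely.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $r=\infty$, the strong law of large numbers for the standardized coordinates of $W$ recovers $\sigma$. So in both models an equivariant rule may use $\sigma$.

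Let $0\le\ell\le1$, let $\delta$ be a rule, and let $a>0$. Under the prior $\N(0,\sigma^2aQ_U^{2/3})$ the statistic $V$ has law $\N(0,\sigma^2(aQ_U^{2/3}+Q_U))$, and the posterior of $\zeta$ is
\begin{align*}
\N(KV,\sigma^2KQ_U),\qquad K:=(\Id+a^{-1}Q_U^{1/3})^{-1}.
\end{align*}
Take an independent $G\sim\N(0,aQ_U^{2/3}+Q_U)$ and put $Z:=\sigma G$. The rule
\begin{align*}
\delta'(Y):=(V-KZ)+\delta(Z+W)
\end{align*}
is equivariant, and its loss is $\ell(KZ-\sigma\epsilon,\sigma,\delta(Z+W))$. Given $(Z,W)$, the first argument has law $\N(KZ,\sigma^2Q_U)$. By Lemma \ref{lemma-tv}(b), the law of $(KZ-\sigma\epsilon,Z,W)$ is within total variation distance $\tr(Q_U^{2/3})^{1/2}/a$ of the law of $(\zeta,V,W)$ under the prior. Hence the risk of $\delta'$ exceeds the maximal risk of $\delta$ by at most this amount. Now let $a\to\infty$.

(b) Dividing by $\sigma$, we may assume $\sigma=1$. Put $\kappa_k:=\lambda_k^{1/3}$, so that $S_n:=\sum_{k\le n}\kappa_k^2\to\infty$, and define
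\begin{align*}
A_n:=\Big\{x\in U:\sum_{k\le n}\kappa_k\Big(\frac{x_k^2}{\lambda_k}-1\Big)\le-S_n\Big\},\qquad A:=\bigcup_m\bigcap_{n\ge m}A_n.
\end{align*}
These sets are convex and symmetric. By Anderson's inequality (\ref{anderson}) and Chebyshev's inequality, for all $c\in U$ we have
\begin{align}\label{small}
\bbp(\epsilon+c\in A_n)\le\bbp(\epsilon\in A_n)\le2/S_n.
\end{align}
Hence $\bbp(\epsilon+c\in A)=0$, which settles the equivariant estimators.

For $x=\widetilde\zeta-\zeta$ we have $x_k/\sqrt{\lambda_k}=(1-\kappa_k)\xi_k-\kappa_k^{-1/2}\zeta_k$, and so
\begin{equation}\label{expansion}
\begin{aligned}
\kappa_k\Big(\frac{x_k^2}{\lambda_k}-1\Big)={}&-2\kappa_k^2+\kappa_k(1-\kappa_k)^2(\xi_k^2-1)\\
&+\lambda_k+\zeta_k^2-2\kappa_k^{1/2}(1-\kappa_k)\zeta_k\xi_k.
\end{aligned}
\end{equation}
The terms in the second line form an almost surely convergent series. Since $\sum_k\kappa_k^2/S_k^2<\infty$, Kolmogorov's strong law shows that the random terms in the first line have partial sums $o(S_n)$. The partial sums of (\ref{expansion}) are therefore $-2S_n+o(S_n)$, and $x\in A$ almost surely.
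\end{proof}

\begin{remark}
In $\calm_0$ the effect in (b) is already visible with closed elliptic cylinders. Let $\alpha\in(0,1)$. By (\ref{expansion}) and Chebyshev's inequality, we can choose $n_j$ with $2/S_{n_j}\le\alpha$ and $\bbp_\zeta(\widetilde\zeta-\zeta\notin A_{n_j})\le\alpha2^{-j-1}$ for $\|\zeta\|\le j$. Take $\rho>0$ with $\bbp(\|\epsilon\|>\rho)\le\alpha/2$, and put $J:=\lceil\|V\|+\rho\rceil$. A union bound over $j\ge\|\zeta\|$ shows that $\widetilde\zeta+A_{n_J}$ covers every $\zeta\in U$ with probability at least $1-\alpha$. Yet by (\ref{small}), each shape $A_{n_j}$ has coverage at most $\alpha$ when it is centered at an equivariant estimator.
\end{remark}

The proof of (a) works because a diffuse prior tilts the law of the noise, and a tilted normal law is a shifted one. For other laws the tilt cannot be imitated by a shift.

\begin{theorem}\label{thm-nongauss}
Let $\epsilon$ be a series (\ref{series}) whose i.i.d.\ coefficients are not normal. Then $\calm_0$ has the Hunt--Stein property if $\tr(Q_U^{1/2})<\infty$. Otherwise the property fails completely.
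\end{theorem}

\begin{proof}
The first assertion follows from Corollary \ref{cor-series} and Proposition \ref{prop-suff}. Suppose that $\sum_k\sqrt{\lambda_k}=\infty$, and write $\xi:=\xi_1$. We first construct two bounded functions $\psi$ and $\chi$.

There is $\psi\in C_b^2(\bbr)$ with $\bbe[\psi'(\xi)]=0$ and $\bbe[\xi\psi(\xi)]=1$. Otherwise we would have $\bbe[\xi\psi(\xi)]=\gamma\bbe[\psi'(\xi)]$ for some $\gamma$ and all $\psi\in C_b^2(\bbr)$. The characteristic function of $\xi$ would then solve $\varphi'(t)=-\gamma t\varphi(t)$, and $\xi$ would be normal. After subtracting a constant we also have $\bbe[\psi(\xi)]=0$, and hence
\begin{align}\label{psi}
|\bbe[\psi(\xi+a)]|\le C(a^2\wedge1),\qquad a\in\bbr.
\end{align}

Next let $f_t(z):=-\bbe[\exp(-(t\xi+z)^2)]$. As $t\to0$, this function converges to $-e^{-z^2}$ uniformly, together with its first two derivatives. For a small fixed $t>0$ it therefore has a unique minimizer $z_t$, and $f_t(z)-f_t(z_t)$ is at least a positive multiple of $(z-z_t)^2\wedge1$. So $\chi(y):=-\exp(-(ty+z_t)^2)-f_t(z_t)$ satisfies, with some $c_0>0$,
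\begin{align}\label{chi}
\bbe[\chi(\xi)]=0,\qquad\bbe[\chi(\xi+a)]\ge c_0(a^2\wedge1),\qquad a\in\bbr.
\end{align}

Since $(\lambda_k^{1/4})$ is not square summable, there is a positive square summable sequence $(u_k)$ with $\sum_k\lambda_k^{1/4}u_k=\infty$. Since $\sum_k\lambda_k<\infty$, we may enlarge it so that $\sqrt{\lambda_k}/u_k\to0$. A decision is a pair $(d,s)\in U\times[-2,2]^{\bbn}$. With $y_k:=(d_k-\zeta_k)/\sqrt{\lambda_k}$, its loss is $0$ if
\begin{align}\label{two-series}
\sum_ku_k\chi(y_k)\ \text{converges}\qquad\text{and}\qquad\sum_ku_ks_k\psi(y_k)=+\infty,
\end{align}
and $1$ otherwise.

For an equivariant rule we condition on $(W,\omega)$. Then $y_k=\xi_k+a_k$, and the $a_k$ and $s_k$ are constants. Both series in (\ref{two-series}) converge almost surely after centering. If $\sum_ku_k(a_k^2\wedge1)=\infty$, the first series diverges by (\ref{chi}). Otherwise the second converges by (\ref{psi}). In both cases the loss is $1$.

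Now take $d=V$ and $s_k=\arctan(V_k/u_k)$. Then $y_k=\xi_k$, so the first series converges, and the second converges after centering. To compute its means we use
\begin{align*}
\big|(1+z^2)\big(\arctan(z+v)-\arctan z\big)-v\big|\le Cv^2,\qquad z,v\in\bbr.
\end{align*}
For $|v|\le1$ this is Taylor's formula. For $|v|>1$ the product on the left is bounded in modulus by $5\pi v^2$ if $|z|\le2|v|$, and by $4|v|$ otherwise. Taking $z=\zeta_k/u_k$ and $v=\sqrt{\lambda_k}\,\xi_k/u_k$, we obtain
\begin{align*}
u_k\bbe[s_k\psi(\xi_k)]=(1+o(1))\frac{\sqrt{\lambda_k}\,u_k^2}{u_k^2+\zeta_k^2}.
\end{align*}
These terms sum to $+\infty$, because
\begin{align*}
\Big(\sum_k\lambda_k^{1/4}u_k\Big)^2\le\sum_k\frac{\sqrt{\lambda_k}\,u_k^2}{u_k^2+\zeta_k^2}\cdot\sum_k(u_k^2+\zeta_k^2).
\end{align*}
Hence this rule has risk $0$ for every $\zeta\in U$.
\end{proof}

\begin{example}[Wiener process]\label{ex-Wiener}
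Let the noise be a Wiener process in $H=L^2([0,1])$, with eigenvalues $((k-\frac12)\pi)^{-2}$ and eigenvectors $e_k$. For the subspace $U=\overline{\lin}\{e_{2k}:k\in\bbn\}$ considered in \cite{Tappe}, both $\calm_0$ and $\calm$ have the Hunt--Stein property. For $U=\{e_1\}^\perp$ it holds in $\calm_0$ and fails completely in $\calm$. For either subspace it fails completely in $\calm_0$ once the normal coefficients are replaced by i.i.d.\ coefficients with any other standardized law.
\end{example}

\begin{example}[Fractional Brownian motion]\label{ex-fbm}
Let $U=H=L^2([0,1])$. The eigenvalues of fractional Brownian motion with Hurst index $\gamma$ are of order $k^{-1-2\gamma}$; see \cite{Bronski}. Hence $\calm_0$ has the Hunt--Stein property exactly for $\gamma>1/4$, whereas $h(\mu)=1$ exactly for $\gamma>1/2$.
\end{example}

\section{Hypothesis testing}\label{sec-test}

In this section we turn to tests, the original setting of the Hunt--Stein theorem. Let $\N(m_0,Q_0)$ and $\N(m_1,Q_1)$ be any two Gaussian measures on $H$. No invariance of $U$ under $Q_0$ or $Q_1$ is assumed. We test between
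\begin{align*}
H_i:\quad Y\sim\bbp_{i,\zeta}:=\N(m_i+\zeta,Q_i)\ \text{for some $\zeta\in U$},\qquad i=0,1.
\end{align*}
The invariant tests are the functions of $W=\Pi_{U^\perp}Y$. Let $\nu_i$ be the law of $W$ under $H_i$. By the Feldman--H\'ajek theorem, $\nu_0$ and $\nu_1$ are singular or equivalent. In the first case an invariant test makes no errors, so we assume equivalence.

By Lemma \ref{lemma-cond}, under $\bbp_{i,\zeta}$ we have $V=\zeta+g_i(W)+\eta_i$, where $\eta_i$ is centered Gaussian and independent of $W$. Under $H_0$ the difference of the regression functions
\begin{align*}
X:=g_1(W)-g_0(W)
\end{align*}
is an almost sure limit of continuous affine functions of $W$, and hence Gaussian. Let $C$ be its covariance operator.

\begin{theorem}\label{thm-test}
Suppose that $\nu_0$ and $\nu_1$ are equivalent.
\begin{enumerate}
\item[(a)] If $\tr(C^{1/2})<\infty$, then for every test $\phi(Y)$ there is an invariant test $\psi(W)$ with
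\begin{align*}
\int\psi\,d\nu_0\le\sup_{\zeta\in U}\bbe_{0,\zeta}[\phi(Y)],\qquad\int\psi\,d\nu_1\ge\inf_{\zeta\in U}\bbe_{1,\zeta}[\phi(Y)].
\end{align*}
In particular, the Neyman--Pearson tests based on $W$ are maximin.
\item[(b)] If $\tr(C^{1/2})=\infty$, there is a test whose two error probabilities vanish for all $\zeta\in U$. No invariant test has this property.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ denote the law of $X$ under $H_0$. Its law under $H_1$ has the same null sets.

(a) By Corollary \ref{cor-series} and Theorem \ref{thm-regression}(a), we have $X\in\ran(T_\mu)$ almost surely under both hypotheses. Take $G\sim\N(0,T_\mu T_\mu^*)$, $\eta_0$ and $\eta_1$ independent, and put
\begin{align*}
\psi_a(w):=\bbe\big[\phi(aG+\eta_0+\eta_1+g_0(w)+w)\big].
\end{align*}
Then $\int\psi_a\,d\nu_0$ is the rejection probability of $\phi$ under $H_0$ with the prior $\zeta=aG+\eta_1$. Under $H_1$ with the prior $\zeta=aG+\eta_0$, the observation is
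\begin{align*}
aG+X+\eta_0+\eta_1+g_0(W)+W.
\end{align*}
By Lemma \ref{lemma-tv}(a) and dominated convergence, the power of $\phi$ under this prior differs from $\int\psi_a\,d\nu_1$ by $o(1)$ as $a\to\infty$. Any weak$^*$ cluster point $\psi$ of $(\psi_a)$ in $L^\infty(\nu_0)$ has the required properties.

(b) Now $h(\mu)=0$. Under $\bbp_{i,\zeta}$ we have $V-g_0(W)=\zeta+\eta_i+iX$. By Corollary \ref{cor-b} and Fubini's theorem, $b(X,V-g_0(W))=i$ almost surely. The last assertion follows from the equivalence of $\nu_0$ and $\nu_1$.
\end{proof}

\begin{example}
Let $B_1$ and $B_2$ be independent fractional Brownian motions with Hurst index $\gamma$. We observe $B_2$ and
\begin{align*}
\zeta+\varrho B_2+\sqrt{1-\varrho^2}\,B_1
\end{align*}
with unknown $\zeta\in L^2([0,1])$, and test between two values of the correlation $\varrho$. The power of every invariant test equals its size. For $\gamma>1/2$ no test has worst-case power above its size. For $\gamma\le1/2$ there is a test without errors. For $\gamma=1/2$ and continuous $\zeta$, the usual quadratic covariation already provides one.
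\end{example}

\section{Confidence sets and the flat prior}\label{sec-flat}

In this section we compare confidence and posterior probability in $\calm_0$, for an arbitrary law $\mu$ of $\epsilon$. Given $V=v$, the formal posterior of the flat prior is the law $\pi_v$ of $v-\epsilon$. A \emph{confidence set} is a family $C(v)\subset U$ for which $\{(\zeta,v):\zeta\in C(v)\}$ is Borel. Following \cite{Stone}, we speak of \emph{strong inconsistency} if
\begin{align*}
{\rm gap}(C):=\inf_{\zeta\in U}\bbp_\zeta(\zeta\in C(V))-\sup_{v\in U}\pi_v(C(v))
\end{align*}
is positive for some $C$.

\begin{theorem}\label{thm-flat}
The maximum of ${\rm gap}(C)$ over all confidence sets equals $1-h(\mu)$.
\end{theorem}

\begin{proof}
Let $G\sim\N(0,T_\mu T_\mu^*)$ be independent of $\epsilon$, and draw $\zeta=aG$. The coverage event is $\{V-\epsilon\in C(V)\}$ with $V=aG+\epsilon$. By Theorem \ref{thm-regression}(a) and Lemma \ref{lemma-tv}(a), replacing $V$ by $aG$ changes the law of $(\epsilon,V)$ by at most $1-h(\mu)+o(1)$ as $a\to\infty$. After this replacement the event has probability at most $\sup_v\pi_v(C(v))$. This proves the upper bound.

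Conversely, let
\begin{align*}
C(v):=\{\zeta\in U:v-\zeta\notin\ran(T_\mu),\ b(v-\zeta,v)=1\}.
\end{align*}
For fixed $\zeta$ and $v$, Corollary \ref{cor-b} gives $b(\epsilon,\zeta+\epsilon)=1$ and $b(\epsilon,v)=0$ almost surely on $\{\epsilon\notin\ran(T_\mu)\}$. Hence the coverage is $1-h(\mu)$ for every $\zeta$, and $\pi_v(C(v))=0$ for every $v$.
\end{proof}

\begin{example}
For Wiener noise and either subspace of Example \ref{ex-Wiener}, there is a confidence set that covers every mean with probability $1$ and has flat posterior probability $0$ for every observation. Nevertheless $\calm_0$ has the Hunt--Stein property.
\end{example}

\begin{remark}
If $U$ is finite dimensional, the identity is a Hilbert--Schmidt operator and $h(\mu)=1$. Proposition \ref{prop-suff} and Theorems \ref{thm-test} and \ref{thm-flat} then reduce to the classical results.
\end{remark}

\appendix

\section{Gaussian measures on Hilbert spaces}\label{app}

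This appendix records standard facts; see \cite{Bogachev}. We write $\TV$ for the total variation distance, with values in $[0,1]$. Anderson's inequality states that a centered Gaussian vector $\epsilon$ and a closed convex symmetric set $A$ satisfy
\begin{align}\label{anderson}
\bbp(\epsilon+c\in A)\le\bbp(\epsilon\in A)\quad\text{for every vector $c$.}
\end{align}

\begin{lemma}\label{lemma-tv}
The following bounds hold.
\begin{enumerate}
\item[(a)] For $T\in L_2(U)$, $u\in U$ and $a>0$ we have
\begin{align*}
\TV\big(\N(Tu,a^2TT^*),\N(0,a^2TT^*)\big)\le\frac{\|u\|}{2a}.
\end{align*}
\item[(b)] Suppose that two covariance operators $Q$ and $Q'$ have a common eigenbasis, with eigenvalues $\lambda_k$ and $\lambda_k/(1+t_k)$, where $t_k\ge0$. Then
\begin{align*}
\TV\big(\N(0,Q),\N(0,Q')\big)^2\le\frac18\sum_kt_k^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
By Pinsker's inequality, $2\TV^2$ is at most the relative entropy. In (a) the Cameron--Martin formula bounds the relative entropy by $\|u\|^2/(2a^2)$. In (b) it is at most $\frac12\sum_k(t_k-\log(1+t_k))\le\frac14\sum_kt_k^2$.
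\end{proof}

\begin{lemma}\label{lemma-cond}
Let $(V,W)$ be Gaussian in $U\times U^\perp$. There is a Borel map $g:U^\perp\to U$ such that $V-g(W)$ is centered Gaussian and independent of $W$, and $g(W)$ is an almost sure limit of continuous affine functions of $W$. If $(V,W)$ is centered, then $g(\sigma w)=\sigma g(w)$ for all $w$ and all $\sigma>0$.
\end{lemma}

\begin{proof}
The conditional expectation of $V$ given the first $n$ coordinates of $W$ is a continuous affine function of $W$, and it is linear in the centered case. Let $g$ be the limit of these functions where it exists, and zero elsewhere. By martingale convergence, $g(W)=\bbe[V\,|\,W]$. Hence $V-g(W)$ and $W$ are jointly Gaussian and uncorrelated.
\end{proof}

\end{document}
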